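\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\title{SketchBoost: Matching the Response Time Tail of $\gamma$-CounterBoost using Logarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\gamma$-Boost and $\gamma$-CounterBoost policies lower the prefactor of the response time tail in a light-tailed M/G/1 queue with $d\geq 2$ job types. The first uses the arrival time of every waiting job and the second its arrival counter. When each type waits in its own FIFO queue, implementing $\gamma$-CounterBoost, or even FCFS, takes $\Omega(N)$ bits of memory, where $N$ is the number of arrivals so far in the busy period. This paper asks how much memory a non-preemptive, work-conserving scheduler needs to obtain the same tail.

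We introduce SketchBoost, a policy that attaches no information to the jobs and uses $O(\log N)$ bits in total. Provided that $\gamma$-CounterBoost does not give all types the same boost, SketchBoost has exactly its decay rate and prefactor. If it can read interarrival times, it has those of $\gamma$-Boost. We also prove two converses. If no type has a deterministic size, every scheduler that has no clock and uses at most $(1-\xi)\log_2N+O(1)$ bits, for some $\xi>0$, loses the optimal decay rate. Without this assumption on the sizes, so does every policy that depends only on the current queue lengths. In both cases the loss is bounded below by a constant that does not depend on the policy.
\end{abstract}
\maketitle

\section{Introduction}

In an M/G/1 queue with light-tailed (class I \cite{abate}) job sizes, First Come First Served (FCFS) scheduling gives
\[P[R_{FCFS}>t]\sim c_{FCFS}\,e^{-\gamma t},\]
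and no policy has a decay rate above $\gamma$ \cite{boxma,stolyar}. The Nudge policy \cite{nudge} showed that the prefactor can be lowered. Yu and Scully \cite{boost} then proved that it is minimized, for known job sizes, by $\gamma$-Boost, which serves jobs in order of arrival time minus a boost. They also defined $\gamma$-Boost for a scheduler that only knows job types. Harlev, Yu and Scully \cite{gittins} obtained tail optimality for unknown sizes with a variant of the Gittins policy.

\subsection*{From Arrival Times to Arrival Counters}

Charlet and Van Houdt \cite{nudgeM,counter} asked what can be achieved without arrival times. Their $\gamma$-CounterBoost policy subtracts the boost from the arrival counter of a job, that is, from its position in the arrival order. They proved that it has the smallest prefactor among all Contextual CounterBoost policies, and that this prefactor tends to that of $\gamma$-Boost in heavy traffic. Arrival times are therefore worth at most a constant factor in the tail.

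The arrival order itself is still needed by all of these policies. In many systems the types are queued separately, for instance per port, per flow or per client. The order across types must then be recorded explicitly, by tagging every job or by keeping a list of the arrival types. Round robin schedulers and policies based on queue lengths avoid this cost. It is natural to ask whether they have to pay for it in the tail, and how much of the arrival order a scheduler really needs.

\subsection*{How Much Must the Scheduler Remember?}

We study non-preemptive, work-conserving schedulers for $d\geq2$ FIFO queues, one per type. All information about the order across queues has to be kept in the memory of the scheduler. We measure this memory as a function of the number $N$ of arrivals so far in the busy period. FCFS and $\gamma$-CounterBoost need $\Omega(N)$ bits. Let $m_i=E[e^{\gamma S_i}]$, where $S_i$ is the size of a type-$i$ job. We prove the following.

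\begin{enumerate}
\item If the $m_i$ are not all equal, a scheduler with $O(\log N)$ bits and no clock has exactly the decay rate and prefactor of $\gamma$-CounterBoost. With a clock, $O(\log N)$ bits give those of $\gamma$-Boost (Theorem \ref{th:sketch}). When the $m_i$ are all equal, both policies reduce to FCFS.
\item There is an $\eta>0$ such that every policy that depends only on the current queue lengths has a decay rate of at most $\gamma-\eta$ (Theorem \ref{th:ql}).
\item If no $S_i$ is deterministic, the same conclusion holds for every scheduler without a clock that uses at most $(1-\xi)\log_2N+O(1)$ bits, for any $\xi>0$ (Theorem \ref{th:memory}).
\end{enumerate}

Under both assumptions, a scheduler without a clock thus faces a threshold at $\Theta(\log N)$ bits. Below it, the tail is worse than that of FCFS by an exponential factor. At a constant multiple of $\log N$, the full gain of $\gamma$-CounterBoost over FCFS is available. Storing the queue lengths takes the same order of memory, but the queue lengths alone are not the right thing to store.

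\subsection*{Main Technical Contribution}

A long response time is typically preceded by a period of overload, during which the input follows an exponentially tilted law \cite{asmussen}. The type frequencies are different during the overload, and they return to normal once the delayed job has arrived. The jobs that determine the prefactor therefore lie close to a change point of the type sequence. We show that the contribution of jobs at distance $l$ from the estimated change point is exponentially small in $l$. These jobs may be passed by a small multiple of $l$ other jobs without affecting the prefactor, and this accuracy costs only a constant number of bits per dyadic scale.

The change point estimate is Page's CUSUM rule \cite{page}. The multiscale summary is adapted from sliding window algorithms for data streams \cite{datar,gibbons}. What is new is that the two together preserve the tail exactly.

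Both lower bounds rest on an Overtaking Theorem, which limits how often jobs can be passed after an overload if the decay rate is close to $\gamma$. A queue length policy violates this limit because it cannot notice a service during which one job of the same type arrives. A scheduler with little memory violates it because a pumping argument, as for finite automata, forces it to serve the types in constant proportions. We show that without a clock no constant proportions are good enough.

\subsection*{Related Work on Information and Memory}

For separate queues, Stolyar and Ramanan \cite{stolyar} obtained optimal delay exponents with a policy that knows waiting times. Buffer overflow exponents of queue length policies and of policies that ignore the queue lengths are studied in \cite{bertsimas,jagannathan}. Trade-offs between memory and mean delay in load balancing were established by Gamarnik, Tsitsiklis and Zubeldia \cite{gtz1,gtz2}. Liu et al.\ \cite{liu} determine how little job size information suffices for an order-optimal mean response time. We are not aware of earlier bounds on the memory needed for the optimal decay rate of the response time, or for the prefactors above.

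\subsection*{Paper Organization}

Section \ref{sec:model} contains the model. SketchBoost is defined in Section \ref{sec:sketch} and its tail is determined in Section \ref{sec:tail}. Section \ref{sec:overtaking} proves the Overtaking Theorem, which is applied to queue length policies in Section \ref{sec:ql} and to schedulers with little memory in Section \ref{sec:memory}. Section \ref{sec:conc} concludes.

\section{System Model and Schedulers with Limited Memory}\label{sec:model}

Jobs arrive as a Poisson process with rate $\lambda$. Independently of each other, they are of type $i\in[d]=\{1,\ldots,d\}$ with probability $p_i>0$, where $d\geq2$. A type-$i$ job has size $S_i>0$, a random job has size $S$, and $\rho=\lambda E[S]<1$. We write $\lambda_i=\lambda p_i$.

The distribution of $S$ is of class I. We only use that there are $0<\gamma<\theta_0$ with $\lambda(E[e^{\gamma S}]-1)=\gamma$ and $E[e^{\theta_0S}]<\infty$. Let
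\[m_i=E[e^{\gamma S_i}]>1,\qquad m=\sum_ip_im_i=1+\gamma/\lambda .\]

Each type has its own FIFO queue, and a job stays in its queue until its service is complete. Service is non-preemptive and the server never idles when jobs are present. Job sizes are not known to the scheduler.

\begin{definition}
A \emph{scheduler} has a state in $\{1,2,\ldots\}$, which is reset to $1$ before each busy period. It is invoked at every arrival and every service completion. It is told which of the two occurred, the type of the arriving job if there is one, and which queues are non-empty. From this input, its state and fresh random numbers, it computes its next state and, if a service must start, the queue to serve. The rule by which it does so is fixed but otherwise arbitrary.

A scheduler \emph{with a clock} is in addition told, at each arrival, the time since the previous arrival. Otherwise it is \emph{clockless}.

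For a non-decreasing function $f$, a scheduler \emph{uses $f(N)$ bits} if its state is at most $2^{f(N)}$ whenever at most $N$ jobs have arrived in the current busy period.
\end{definition}

Exhaustive service, $k$-limited service and weighted round robin are clockless schedulers that use $O(1)$ bits.

\begin{definition}
A \emph{queue length policy} selects the queue to serve with probabilities that depend only on the current vector of queue lengths.
\end{definition}

A queue length policy is a clockless scheduler whose state encodes the number of waiting jobs of each type. Static priorities, longest queue first and every other index rule based on queue lengths are examples.

Let $R$ be the stationary response time. A busy period contains $1/(1-\rho)$ jobs on average, so $E[g(R)]$ equals $1-\rho$ times the expected sum of $g$ over the response times in a busy period. The \emph{decay rate} of a policy $\pi$ is
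\[\gamma_\pi=\sup\{\theta:E[e^{\theta R}]<\infty\}=\liminf_{t\to\infty}-\frac1t\log P[R>t].\]

The $k$-th job of a busy period has \emph{counter} $k$ and type $I_k$. We treat the two boost families together by assigning to job $k$ a \emph{gap} $g_k$ and a \emph{position} $z_k=g_1+\cdots+g_k$.

\begin{definition}
Given boosts $b_1,\ldots,b_d$, write $k\prec k'$ if $z_k-b_{I_k}<z_{k'}-b_{I_{k'}}$, with ties broken in favor of the later arrival. Consider the policy that always starts the $\prec$-first waiting job. It is the \emph{CounterBoost} policy if $g_k=1$ for all $k$. It is the \emph{Boost} policy if $g_k$ is the time between arrivals $k-1$ and $k$, with $g_1=1$.
\end{definition}

The policies $\gamma$-CounterBoost and $\gamma$-Boost use the boosts $\log(m_i/(m_i-1))$ divided by $\log m$ and by $\gamma$, respectively. Both satisfy $P[R>t]\sim ce^{-\gamma t}$ for explicit prefactors $c$, see \cite[Theorem 1]{counter} and \cite[Theorem 3.1]{boost}. FCFS corresponds to equal boosts.

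Let $B=\max_ib_i-\min_ib_i$. Note that $z_{k'}-z_k>B$ implies $k\prec k'$.

\begin{lem}
A scheduler that implements a CounterBoost policy uses $\Omega(N)$ bits.
\end{lem}
\begin{proof}
Let $r$ runs of $2\lceil B\rceil+1$ jobs arrive during the first service and no jobs afterwards. Each run consists either of type-$1$ jobs only or of type-$2$ jobs only. The middle job of a run neither passes nor is passed, so the $2^r$ inputs lead to different sequences of served types. This sequence is determined by the state and the queue lengths after the first service. The queue lengths take $r+1$ values, so at least $2^r/(r+1)$ states are needed.
\end{proof}

\section{SketchBoost policies: definition and results}\label{sec:sketch}

In this section and the next we assume that the $m_i$ are not all equal. We fix a CounterBoost or Boost policy with arbitrary boosts and call it the \emph{target}. Put
\[u_i=\log\frac{m_i}{m},\qquad \beta=\sum_ip_i\sqrt{m_i/m},\qquad M=\prod_im_i .\]
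Jensen's inequality gives $\beta<1$. Fix an integer $K\geq2$ so large that $\kappa=4/(K-1)$ satisfies
\begin{equation}\label{eq:K}
M^{2\kappa}\beta<1 .
\end{equation}

Suppose $N$ jobs have arrived in the busy period. Let $A_i(x)$ be the number of type-$i$ jobs among the first $x$, and let $U(x)=\sum_iu_iA_i(x)$. The \emph{anchor} $a=a(N)$ is the largest $x\in\{0,\ldots,N\}$ that maximizes $U(x)$. Thus $a(N+1)$ equals $a(N)$ or $N+1$.

Let $h(x)=\lceil(\log_2(x+2))^{1/2}\rceil$. Let $g'_k$ be $\min(g_k,B+1)$ rounded up to a multiple of $1/h(k)$, and define $z'$ and $\prec'$ from these rounded gaps. For CounterBoost we have $\prec'\,=\,\prec$. In general, for $k<k'$:
\begin{itemize}
\item[(g1)] if $z_{k'}-z_k>B$, then $z'_{k'}-z'_k>B$ and hence $k\prec'k'$;
\item[(g2)] if $z_{k'}-z_k\leq B$, then $z'_{k'}-z'_k$ differs from $z_{k'}-z_k$ by at most $(k'-k)/h(k)$.
\end{itemize}
Both orders agree with the arrival order on jobs of the same type.

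\begin{definition}
For $0\leq c\leq N$, the \emph{sketch around $c$} consists of
\begin{enumerate}
\item the numbers $c$ and $A_1(c),\ldots,A_d(c)$;
\item the type and rounded gap of each job $k\leq N$ with $|k-c|\leq h(c)$;
\item the numbers $\lfloor A_i(y)/2^j\rfloor$ for all types $i$, all levels $j\geq0$ and all multiples $y$ of $2^j$ with $0\leq y\leq N$ and $|y-c|\leq K2^j$.
\end{enumerate}
\end{definition}

The state of SketchBoost consists of the sketch around $N$, the sketch around $a(N)$, and the number of services of each type started in the busy period.

\begin{lem}\label{lem:bits}
This state can be updated from the input of the scheduler, using a clock only if the target is a Boost policy. It takes $O(\log N)$ bits.
\end{lem}
\begin{proof}
Let job $N+1$ arrive. The counts $A_i(N+1)$ follow from its type, and they give all sketch entries with $y=N+1$. Every entry of the sketch around $N+1$ that refers to a job $k\leq N$ or a point $y\leq N$ is already in the sketch around $N$. For the jobs this holds because $h(N+1)\leq h(N)+1$.

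The stored counts determine $U(a)$ and $U(N+1)$. If $U(N+1)\geq U(a)$, the anchor becomes $N+1$ and its sketch is copied. Otherwise the sketch around $a$ is extended by the entries that refer to $N+1$, if there are any.

The first part of a sketch and the service counts take $O(d\log N)$ bits. The second part takes $O(h(N)\log h(N))=o(\log N)$ bits. In the third part, a level with $2^j>N$ only contains $y=0$. Any other level contains at most $2K+1$ points. The values at consecutive points differ by $0$ or $1$, and the value at $y=2^j\lfloor c/2^j\rfloor$ differs from $\lfloor A_i(c)/2^j\rfloor$ by $0$ or $1$. Hence $2K+1$ bits per type and level suffice.
\end{proof}

The sketch around the anchor determines $A_i(y)$ for all $y\in\{0,\ldots,N\}$ with $a-h(a)-1\leq y\leq a+h(a)$. We call this the \emph{exact range}. For $0\leq x\leq N$, let $\hat A_i(x)$ be the minimum of the following upper bounds on $A_i(x)$:
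\begin{itemize}
\item $A_i(N)$;
\item $A_i(y)$, for $y\geq x$ in the exact range;
\item $2^j\lfloor A_i(y)/2^j\rfloor+2^j-1$, for the pairs $(j,y)$ in the sketch around $a$ with $y\geq x$.
\end{itemize}

\begin{lem}\label{lem:estimate}
The function $\hat A_i$ is non-decreasing, equals $A_i$ on the exact range, and satisfies
\[A_i(x)\leq\hat A_i(x)\leq A_i(x)+\kappa|x-a| .\]
\end{lem}
\begin{proof}
Only the last inequality needs an argument. Let $j\geq0$ be the smallest level with $|x-a|\leq(K-1)2^j$, and let $y=2^j\lceil x/2^j\rceil$. If $y\leq N$, then $(j,y)$ is in the sketch and $\hat A_i(x)\leq A_i(x)+2(2^j-1)$. If $y>N$, the bound $A_i(N)$ gives the same inequality. The error is zero for $j=0$. For $j\geq1$ we have $|x-a|>(K-1)2^{j-1}$, so the error is less than $\kappa|x-a|$.
\end{proof}

If job $k$ is the $r$-th job of type $i$, its \emph{estimated counter} is $\hat k=\min\{x:\hat A_i(x)\geq r\}$. Then $\hat k\leq k$, and $\hat k$ is non-decreasing along each queue.

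Call job $k$ \emph{early} if $k<a-h(a)$, \emph{late} if $k>a+h(a)$, and \emph{central} otherwise. By Lemma \ref{lem:estimate}, a central job has $\hat k=k$, an early job has $\hat k<a-h(a)$ and a late job has $\hat k>a+h(a)$. From its state, the scheduler can therefore classify the job at the head of each queue and compare central jobs under $\prec'$.

\begin{definition}
When a service must start, \emph{SketchBoost} finds a job with the smallest estimated counter among the heads of the queues, breaking ties by type. If this job is early or late, it is served. If it is central, the $\prec'$-first central job among the heads is served.
\end{definition}

In the last case no early job is waiting, so the selected job is $\prec'$-first among all waiting central jobs.

\begin{theorem}\label{th:sketch}
Assume that $m_1,\ldots,m_d$ are not all equal, and let the target be any CounterBoost or Boost policy. SketchBoost uses $O(\log N)$ bits, and it is clockless if the target is a CounterBoost policy. Its response time $R$ and the response time $R^*$ of the target satisfy
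\[P[R>t]-P[R^*>t]=o(e^{-\gamma t}).\]
In particular, the decay rate and prefactor of $\gamma$-CounterBoost are attained with $O(\log N)$ bits and no clock, and those of $\gamma$-Boost with $O(\log N)$ bits and a clock.
\end{theorem}

The constant in the memory bound depends on the system and the boosts. The claims on memory and clocks are Lemma \ref{lem:bits}. The claim on the tail is proved next.

\section{The Tail of SketchBoost}\label{sec:tail}

We run SketchBoost and the target on the same stationary input, so that they have the same busy periods. In this section jobs are labeled by $j\in\mathbb Z$ relative to a tagged job $0$. Job $j$ has type $I_j$, size $s_j$, arrival time $\alpha_j$ and position $z_j$, and it finds work $Z_j$. Let $\tau_j=\alpha_{j+1}-\alpha_j$. The counter of job $0$ is $\nu$, so a job $j$ in the same busy period has counter $\nu+j$.

We have $E[e^{\gamma(s_j-\tau_j)}]=1$. Let $\hat P$ be the law under which the triples $(I_j,s_j,\tau_j)$ are independent, have density $e^{\gamma(s_j-\tau_j)}$ relative to their original law for $j<0$, and have their original law for $j\geq0$.

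\begin{lem}\label{lem:reverse}
Let $Y$ be a function of the triples with $j\geq0$, and let the event $\mathcal E$ depend on the triples with $j\geq-l$. Then for all $t$,
\[P[Z_0+Y>t,\ \nu>l,\ \mathcal E]\leq e^{-\gamma t}\,\hat E[e^{\gamma Y};\mathcal E].\]
\end{lem}
\begin{proof}
If $\nu>l$, then $Z_0=Z_{-l}+\sum_{j=-l}^{-1}(s_j-\tau_j)$. The variable $Z_{-l}$ is independent of the triples with $j\geq-l$. Condition on these triples and apply Kingman's bound \cite{kingman}, which states that $P[Z_{-l}>x]\leq e^{-\gamma x}$. This bound holds trivially for $x<0$ as well.
\end{proof}

For $\nu>r$, let $L_r=\nu-r-1-a(\nu-r-1)$ be the distance to the anchor just before job $-r$ arrives. If $L_r=l$, then $\nu>r+l$ and $\sum_{j=-r-l}^{-r-1}u_{I_j}\leq0$.

Under $\hat P$, a job $j<0$ has type $i$ with probability $p_im_i/m$. Hence $\hat E[e^{-u_{I_j}/2}]=\beta$, and the sum above is non-positive with probability at most $\beta^l$. Lemma \ref{lem:reverse} gives
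\begin{equation}\label{eq:past}
P[Z_0+Y>t,\ \nu>r,\ L_r=l]\leq e^{-\gamma t}\beta^l\,E[e^{\gamma Y}].
\end{equation}

For the future, let $L^+=\max\{l\geq0:\sum_{j=0}^{l-1}u_{I_j}\geq0\}$. Since $E[e^{u_{I_j}/2}]=\beta$, this maximum is finite almost surely and $P[L^+=l]\leq\beta^l$. An anchor at $\nu-1+l$ with $l\geq1$ requires $U(\nu-1+l)\geq U(\nu-1)$, and so $l\leq L^+$. From the arrival of job $-r$ until the end of the busy period, the anchor therefore satisfies
\begin{equation}\label{eq:anchor}
\nu-r-1-L_r\leq a\leq\nu-1+L^+ .
\end{equation}

Let $J$ be the number of $j>0$ with $z_j-z_0\leq B$. It is a constant for CounterBoost and a Poisson variable for Boost. Let $Y_l$ be the total size of jobs $0,\ldots,J$ and, for each type $i$, of the first $\lfloor\kappa(l+L^++1)\rfloor$ type-$i$ jobs after job $J$. Sizes are independent given the types and arrival times. By the Cauchy--Schwarz inequality and \eqref{eq:K},
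\begin{equation}\label{eq:Y}
E[e^{\gamma Y_l}]\leq E\big[M^{J+1}M^{\kappa(l+L^++1)}\big]\leq CM^{\kappa l}
\end{equation}
for a constant $C$ that does not depend on $l$.

\begin{lem}\label{lem:upper}
Both $R$ and $R^*$ are at most $Z_0+Y_{L_0}$.
\end{lem}
\begin{proof}
It suffices to show that each job $j>0$ that starts while job $0$ waits is counted in $Y_{L_0}$. Under the target such a job has $j\prec0$, so $j\leq J$.

Under SketchBoost there are two cases. If $j$ is selected as a central job, then no early job is waiting. Job $0$ is then central too, so $j\prec'0$ and $j\leq J$ by (g1).

Otherwise the estimated counter of $j$ is at most that of job $0$, which is at most $\nu$. If $j$ is the $r$-th job of type $i$ in the busy period, then Lemma \ref{lem:estimate} and \eqref{eq:anchor} give
\[r\leq\hat A_i(\nu)\leq A_i(\nu)+\kappa(L_0+L^++1).\]
So $j$ is among the first $\lfloor\kappa(L_0+L^++1)\rfloor$ type-$i$ jobs after job $0$, and all of these are counted.
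\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sketch}]
Define the \emph{weight} of an event $\mathcal E$ as
\[\limsup_{t\to\infty}e^{\gamma t}P[Z_0+Y_{L_0}>t,\ \mathcal E].\]
Weights are subadditive. By Lemma \ref{lem:upper}, it suffices to show that $\{R\neq R^*\}$ has weight zero. We fix $\xi>0$, remove events of total weight at most $3\xi$, and show that $R=R^*$ on what remains.

\emph{Step 1: removing the exceptional events.} By \eqref{eq:past} and \eqref{eq:Y}, the event $\{L_0>l_0\}$ has weight at most $C\sum_{l>l_0}(M^\kappa\beta)^l$. Choose $l_0$ such that this is below $\xi$. From now on we work on $\{L_0\leq l_0\}$, where $Y_{L_0}\leq Y:=Y_{l_0}$.

For an integer $r\geq1$ and $\delta>0$, let $\mathcal E$ be the event that
\begin{itemize}
\item[(a)] $L^+\leq r$;
\item[(b)] $z_{-r}-z_{-2r}$, $z_0-z_{-r}$ and $z_r-z_0$ all exceed $B$;
\item[(c)] $\alpha_r-\alpha_{-2r}<1/\delta$;
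\item[(d)] if the target is a Boost policy, $|(z_j-b_{I_j})-(z_0-b_{I_0})|>\delta$ for $0<|j|\leq r$.
\end{itemize}
Taking first $r$ large and then $\delta$ small makes $\hat P[\mathcal E^c]$ arbitrarily small. As $\hat E[e^{\gamma Y}]<\infty$, we can fix $r$ and $\delta$ with $\hat E[e^{\gamma Y};\mathcal E^c]<\xi$. By Lemma \ref{lem:reverse}, the event $\{\nu>2r\}\cap\mathcal E^c$ has weight at most $\xi$. By \eqref{eq:past}, we can fix $l_1$ such that $\{\nu>2r,\ L_{2r}>l_1\}$ has weight at most $\xi$.

Choose $\nu_0>2r+l_1+1$ with
\[h(\nu_0-2r-1-l_1)>\max(3r+l_1+1,\ r/\delta).\]
If $\nu\leq\nu_0$ or $Z_{-2r}\leq1/\delta$, then $Z_0+Y\leq1/\delta+\sum_{j=-\nu_0}^{-1}s_j+Y$. The right-hand side has a finite exponential moment of order $\gamma$, so its tail is $o(e^{-\gamma t})$. These two events have weight zero.

\emph{Step 2: the remaining event.} Assume that $\mathcal E$ holds and that $\nu>\nu_0$, $L_{2r}\leq l_1$ and $Z_{-2r}>1/\delta$. By \eqref{eq:anchor} and the choice of $\nu_0$, jobs $-2r,\ldots,r$ are central whenever they are present.

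Next, $j\prec0$ if and only if $j\prec'0$. For CounterBoost the two orders are identical. For Boost this follows from (g1) when $|z_j-z_0|>B$, and from (b), (g2) and (d) otherwise. By (b), all jobs $j\leq-r$ satisfy $j\prec0$, and no job $j\geq r$ does.

By (c) and $Z_{-2r}>1/\delta$, some job $j'<-2r$ is present at each time in $[\alpha_{-2r},\alpha_r]$. By (b) and (g1), such a job precedes every $j\geq-r$ in both orders, and it is early or central. Hence neither policy starts a job $j\geq-r$ by time $\alpha_r$. At that time all jobs $j\prec0$ have arrived.

Consider a later decision of SketchBoost at which job $0$ is waiting. As job $0$ is central, no late job is selected. If some $j\prec0$ is waiting, the selected job is either early or the $\prec'$-first central job, and in both cases it precedes job $0$ under $\prec$. If no such job is waiting, job $0$ is selected.

The jobs of the busy period that are served before job $0$ are thus exactly those with $j\prec0$. The same is true for the target. Both policies are work conserving, so $R=R^*$.
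\end{proof}

\section{The Overtaking Theorem}\label{sec:overtaking}

In Sections \ref{sec:overtaking} to \ref{sec:memory} all schedulers are clockless, and the $m_i$ may be equal. The letters $c$ and $C$ denote positive constants that depend only on the system, meaning the rates $\lambda_i$ and the laws of the $S_i$. They may change from line to line unless they are numbered.

Let $\ell_i=\log m_i$, and let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and largest entries of $\ell=(\ell_1,\ldots,\ell_d)$. Vectors are compared componentwise.

Let $t_k$ be the end of the $k$-th service of a busy period. Let $D(k)$ count the types of the first $k$ services, let $Q(k)$ be the queue lengths just after $t_k$, and let $V(k)=D(k)+Q(k)$. These quantities are kept constant once the busy period has ended. For $j\leq k$, define
\[F_{j,k}=\{D(k)\not\geq V(j)\}.\]
On this event, some job that arrived by time $t_j$ is still present after $t_k$.

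For $G\subseteq[d]$, let $\ell_G$ be $\ell$ with the entries outside $G$ set to zero, and let $\gamma_G=\sum_{i\in G}\lambda_i(m_i-1)$. Note that $\gamma_{[d]}=\gamma$. A service of a type-$i$ job is \emph{$G$-tilted} if
\begin{itemize}
\item its length $s$ has density $e^{\gamma s}/m_i$ relative to the law of $S_i$, and
\item during it, type-$i'$ jobs arrive at rate $\lambda_{i'}m_{i'}$ for $i'\in G$ and at rate $\lambda_{i'}$ for $i'\notin G$.
\end{itemize}
Relative to an $\emptyset$-tilted service, a $G$-tilted service with length $s$ and arrival counts $w\in\mathbb N^d$ has likelihood ratio
\begin{equation}\label{eq:lr}
\exp(\ell_G\cdot w-\gamma_Gs).
\end{equation}
We write $P^G$ for the law under which all services are $G$-tilted, and $P^\circ$ for $P^\emptyset$. Over finitely many services these laws have the same null sets as the original one, so a bound on the memory remains valid under them.

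We repeatedly use the following law of large numbers. Given the past, the length of a tilted service, its number of arrivals of each type, and the indicator that it has no arrivals all have means between two positive constants. They also have bounded variances, because $\theta_0>\gamma$. By Chebyshev's inequality for martingales, their sums over $x$ consecutive services lie between $cx$ and $Cx$ with probability tending to one, uniformly over schedulers.

A \emph{configuration} $y$ consists of the queue lengths $q\neq0$ at the end of a service and the state of the scheduler just before it is invoked. It determines the law of the rest of the busy period. When starting from $y$ we count from that moment, so that $t_0=0$, $D(0)=0$ and $Q(0)=q$. We then put
\[n=\ell\cdot q,\qquad k_{\max}=\lceil3n/\ell_{\min}\rceil,\qquad X(k)=\ell\cdot(D(k)-q).\]
The process $X$ starts at $-n$ and increases by at least $\ell_{\min}$ and at most $\ell_{\max}$ in each service. The busy period lasts at least $n/\ell_{\max}$ more services, and $X(k_{\max})\geq2n$ unless it has ended earlier.

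Let $\mathcal B_j(v)$ be the event that $X(k)>v$ and $F_{j,k}$ both hold for some $k$ with $j\leq k\leq k_{\max}$.

\begin{theorem}[Overtaking Theorem]\label{th:overtaking}
There is a constant $C_0$, and for each $\varepsilon>0$ there is an $\eta>0$ depending only on the system and $\varepsilon$, with the following property. If a clockless scheduler has $\gamma_\pi>\gamma-\eta$, then there are configurations $y$ with $n$ arbitrarily large such that
\begin{equation}\label{eq:overtaking}
E^\circ_y\big[e^{-\gamma t_j};\,\mathcal B_j(v)\big]\leq e^{\varepsilon n-v}\qquad\text{for all $j\geq0$ and $v\in\mathbb R$}.
\end{equation}
Each of them occurs with positive probability after at most $C_0n$ arrivals in the busy period.
\end{theorem}

\begin{proof}
Let $0<\eta<\gamma$ and $\theta=\gamma-\eta<\gamma_\pi$. We first count from the start of a busy period. On $F_{j,k}$ some response time is at least $t_k-t_j$, so
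\[E[e^{\theta(t_k-t_j)};F_{j,k}]\leq C_\pi:=E[e^{\theta R}]/(1-\rho)<\infty .\]
We also have $E[e^{\theta_0t_k}]\leq(\max_iE[e^{\theta_0S_i}])^k$. Apply H\"older's inequality, giving the second bound the weight $\eta/(\theta_0-\theta)\leq\eta/(\theta_0-\gamma)$. This yields
\begin{equation}\label{eq:holder}
E[e^{\gamma(t_k-t_j)};F_{j,k}]\leq C_\pi e^{C\eta k}.
\end{equation}

Let $P^{(r)}$ be the law under which the first $r$ services are $[d]$-tilted and the later ones are $\emptyset$-tilted. On the first $k\geq r$ services, its likelihood ratio relative to the original law is
\[\exp\big(\gamma t_k-\ell\cdot D(k)\big)\,\exp\big(\ell\cdot(V(r)-V(0))-\gamma t_r\big).\]
For $r\leq j\leq k$, inequality \eqref{eq:holder} therefore implies
\begin{equation}\label{eq:tilted}
E^{(r)}\big[\exp\big(\ell\cdot(D(k)-V(r))-\gamma(t_j-t_r)\big);F_{j,k}\big]\leq C_\pi e^{C\eta k}.
\end{equation}

We next show that the queue grows during the first $r$ services. In a $[d]$-tilted service of type $i$, the expected change of $\ell\cdot Q$ is
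\[\frac{E[S_ie^{\gamma S_i}]}{m_i}\sum_{i'}\lambda_{i'}m_{i'}\ell_{i'}-\ell_i .\]
The first factor is at least $\ell_i/\gamma$, because the logarithm of a moment generating function is convex. The sum exceeds $\gamma$, because $x\log x>x-1$ for $x>1$. So the expected change is positive for each type.

Moreover, $e^{-\ell\cdot Q(k)}$ is a martingale under $P^{[d]}$. Indeed, given the length $s$ of a type-$i$ service, the arrivals contribute a factor with mean $e^{-\gamma s}$. Averaging over $s$ gives $1/m_i$, and the departure contributes $m_i$. Under $P^{[d]}$ the busy period therefore ends with probability at most $e^{-\ell_{\min}}<1$.

Together with Chebyshev's inequality for martingales, this shows that for all large $r$, with $P^{(r)}$-probability at least $c$, we have $\ell\cdot Q(r)\geq cr$ and at most $Cr$ jobs have arrived by time $t_r$. On this event $n=\ell\cdot Q(r)$ lies between $cr$ and $Cr$, and $r+k_{\max}\leq Cr$.

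Sum \eqref{eq:tilted} over $r\leq j\leq k\leq Cr$ and condition on the configuration at time $t_r$. Note that $D(k)-V(r)=(D(k)-D(r))-Q(r)$. Some configuration $y$ that occurs on the above event then satisfies, counting from $y$,
\[\sum_{0\leq j\leq k\leq k_{\max}}E^\circ_y\big[e^{X(k)-\gamma t_j};F_{j,k}\big]\leq C\,C_\pi r^2e^{C\eta r}.\]
If $\eta$ is a sufficiently small multiple of $\varepsilon$, the right-hand side is at most $e^{\varepsilon n}$ for large $r$. On $\mathcal B_j(v)$, some $k$ has $e^{X(k)}1(F_{j,k})\geq e^v$. This proves \eqref{eq:overtaking}.
\end{proof}

\section{Suboptimality of Queue Length Policies}\label{sec:ql}

\begin{theorem}\label{th:ql}
There is an $\eta>0$, depending only on the system, such that every queue length policy has $\gamma_\pi\leq\gamma-\eta$.
\end{theorem}

\begin{proof}
We will choose $\delta>0$ small and then $\varepsilon<\delta$ small, both depending only on the system. Take $\eta$ from Theorem \ref{th:overtaking} and suppose that $\gamma_\pi>\gamma-\eta$. Start from a configuration given by that theorem, with $n$ large, and let $x=\lceil\delta n\rceil$. All probabilities refer to $P^\circ_y$.

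\emph{Step 1: the typical path.} With probability tending to one, $t_x\leq C_1x$ and $V_i(x)\geq q_i+c_1x$ for all $i$. Let $v=(\gamma C_1+1)x$. By \eqref{eq:overtaking},
\[P^\circ_y[t_x\leq C_1x,\ \mathcal B_x(v)]\leq e^{\varepsilon n-x}\to0 .\]

Let $T$ be the first $k$ with $D(k)\geq V(x)$. For small $\delta$ we have $T>x$ and $v<2n$. Outside $\mathcal B_x(v)$ it follows that $T\leq k_{\max}$ and $X(T)\leq v+\ell_{\max}$. All terms of $X(T)=\sum_i\ell_i(D_i(T)-q_i)$ are non-negative. Hence, with probability at least $3/4$,
\begin{equation}\label{eq:typical}
T\leq k_{\max}\qquad\text{and}\qquad q_i+c_1x\leq D_i(T)\leq q_i+C_2x\quad\text{for all } i .
\end{equation}

\emph{Step 2: deleting loops.} Choose a type $i^*$ with $\ell_{i^*}q_{i^*}\geq n/d$. A \emph{loop} is a service of type $i^*$ during which exactly one job arrives, and this job has type $i^*$. A loop leaves the queue lengths unchanged. Successive services of type $i^*$ are loops independently, with a fixed probability $\omega\in(0,1)$.

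Describe a path by the type and the arrival counts of each service. Delete each loop from the path independently with probability $\zeta=C_3\delta\leq1/2$. The number of deletions among the first $q_{i^*}$ services of type $i^*$ is binomial with mean $q_{i^*}\omega\zeta$. For a suitable $C_3$ and large $n$, it exceeds $C_2x$ with probability at least $3/4$.

By \eqref{eq:typical}, with probability at least $1/2$ the thinned path reaches, within $k_{\max}$ services, a point with
\[D_{i^*}<q_{i^*}\qquad\text{and}\qquad D_i\geq q_i+c_1x\quad\text{for all }i\neq i^* .\]
Follow it from there until just before its $q_{i^*}$-th service of type $i^*$, or until service $k_{\max}$ if that comes first. At that point $F_{0,k}$ holds. In the first case $X\geq c_1\ell_{\min}x-\ell_{\max}$, as $d\geq2$. In the second case $X\geq2n$. So the thinned path lies in $\mathcal B_0(v')$ with probability at least $1/2$, where $v'=c_1\ell_{\min}x/2$.

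\emph{Step 3: the cost of the deletions.} The policy depends only on $Q$, so the thinned path is again generated by a Markov chain on $Q$. Suppose a loop has probability $z$ in some state. In the thinned chain, its probability is multiplied by $(1-\zeta)/(1-z\zeta)$, and that of any other step by $1/(1-z\zeta)$.

These ratios have conditional mean one and differ from one by at most $2\zeta$. The likelihood ratio over $k_{\max}$ steps thus has second moment at most $(1+4\zeta^2)^{k_{\max}}$. The Cauchy--Schwarz inequality and \eqref{eq:overtaking} with $j=0$ give
\[\frac14\leq e^{4\zeta^2k_{\max}}P^\circ_y[\mathcal B_0(v')]\leq\exp\big((C\delta^2+\varepsilon-c\delta)n\big).\]
Choose $\delta$ with $C\delta^2<c\delta/3$, and then $\varepsilon<c\delta/3$. The right-hand side tends to zero, which is a contradiction.
\end{proof}

\section{Necessity of Logarithmic Memory}\label{sec:memory}

A scheduler with a few bits can count its own services, as weighted round robin does, so deleting loops no longer works. We instead let a group $G$ of types be overloaded for a short additional period. Clearing this overload requires that $G$ receives more than a share $\gamma_G/\gamma$ of the service. A scheduler with little memory cannot time a change in its shares, and the shares required by a group and by its complement add up to more than one.

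\begin{theorem}\label{th:memory}
Assume that no $S_i$ is deterministic. There is an $\eta>0$, depending only on the system, such that every clockless scheduler that uses $f(N)$ bits with $\limsup_{N\to\infty}f(N)/\log_2N<1$ has $\gamma_\pi\leq\gamma-\eta$.
\end{theorem}

\begin{proof}
We again choose $\delta$ small and then $\varepsilon$ small, depending only on the system. Take $\eta$ from Theorem \ref{th:overtaking} and suppose that $\gamma_\pi>\gamma-\eta$. Start from a configuration $y$ given by that theorem, with $n$ large, and let $x=\lceil\delta n\rceil$. Terms $o(n)$ may depend on the scheduler.

Let $G$ be a non-empty proper subset of $[d]$, and let $\varphi=\gamma_G/\gamma\in(0,1)$. We prove that, for all large $n$,
\begin{equation}\label{eq:goal}
\ell_G\cdot q/n>\varphi .
\end{equation}
Adding \eqref{eq:goal} for $G$ and for its complement gives $1>1$, which proves the theorem.

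\emph{Step 1: an overload of the types in $G$.} Under $P^G_y$, with probability at least $1/2$, at least $cx$ of the first $x$ services have no arrivals and at most $Cx$ jobs arrive in total. On this event the state of the scheduler at time $t_x$ is at most $n$. So $D(x)$, $V(x)$ and this state take polynomially many values. Let $\mathcal O$ be the part of the event on which they take their most likely joint value. Then $P^G_y[\mathcal O]=e^{-o(n)}$.

On $\mathcal O$, the number $w=\ell_G\cdot(V(x)-q)\leq Cx$ is constant. By \eqref{eq:lr},
\begin{equation}\label{eq:O}
e^{w}E^\circ_y[e^{-\varphi\gamma t_x};\mathcal O]=P^G_y[\mathcal O]=e^{-o(n)} .
\end{equation}
Define $0\leq v_0\leq v_1$ by
\[e^{-v_0}=P^\circ_y[\mathcal O],\qquad e^{-v_1}=E^\circ_y[e^{-\gamma t_x};\mathcal O].\]

Let $\mathcal H$ record the types served, the sequence of arrival types during each service and the states of the scheduler, up to time $t_x$. It determines whether $\mathcal O$ occurs. Since the scheduler is clockless, the $x$ service lengths are independent given $\mathcal H$. The conditional law of each depends only on its type and its number of arrivals.

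For each such length $s$, Jensen's inequality gives
\[E^\circ_y[e^{-\varphi\gamma s}\mid\mathcal H]\leq E^\circ_y[e^{-\gamma s}\mid\mathcal H]^\varphi .\]
If the service has no arrivals, the conditional law is one of $d$ fixed laws, none of which is deterministic. The inequality then holds with an extra factor $e^{-c}$ on the right. Multiplying over the services and applying H\"older's inequality, we get
\[E^\circ_y[e^{-\varphi\gamma t_x};\mathcal O]\leq e^{-cx}\,E^\circ_y\big[E^\circ_y[e^{-\gamma t_x}\mid\mathcal H]^\varphi;\mathcal O\big]\leq\exp\big(-cx-(1-\varphi)v_0-\varphi v_1\big).\]
Combined with \eqref{eq:O}, this gives for large $n$
\begin{equation}\label{eq:share}
w-v_0\geq\varphi(v_1-v_0)+c_1x,\qquad v_1\leq w/\varphi\leq C_1x .
\end{equation}

\emph{Step 2: two constraints.} From now on we use $P^\circ_y$ conditioned on $\mathcal O$. By \eqref{eq:overtaking}, the event $\mathcal B_0(v_0+2\varepsilon n)$ has conditional probability at most $e^{-\varepsilon n}$.

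Given $\mathcal O$, the process after service $x$ starts from a fixed configuration, with fixed $D(x)$ and $V(x)$, and is independent of $t_x$. Hence
\[e^{-v_1}P^\circ_y[\mathcal B_x(v_1+2\varepsilon n)\mid\mathcal O]=E^\circ_y[e^{-\gamma t_x};\mathcal O\cap\mathcal B_x(v_1+2\varepsilon n)]\leq e^{-\varepsilon n-v_1}.\]
Except with conditional probability $2e^{-\varepsilon n}$, we therefore have for all $k$ with $x\leq k\leq k_{\max}$:
\begin{itemize}
\item[(c0)] if $X(k)>v_0+2\varepsilon n$, then $D(k)\geq q$;
\item[(c1)] if $X(k)>v_1+2\varepsilon n$, then $D(k)\geq V(x)$.
\end{itemize}

\emph{Step 3: forcing a periodic path.} Choose a large integer $C_2$ and let $k_0=C_2x$. Take $\delta$ so small that $k_0\leq n/(2\ell_{\max})$, which gives $X(k_0)\leq-n/2$. With conditional probability at least $1/2$, at most $Cn$ jobs arrive during the first $k_0$ services and
\begin{equation}\label{eq:buffer}
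\ell_i(V_i(k_0)-q_i)\geq(C_1+1)x\qquad\text{for all } i .
\end{equation}

From service $k_0$ on, define the \emph{free run} as the process in which the scheduler is always told that all queues are non-empty, and services are $\emptyset$-tilted. We couple it with the real process. The two agree up to and including the first service $k\geq k_0$ after which some queue is empty.

Split the free run into blocks of $\Delta=\lceil(\log n)^2\rceil$ services. By Markov's inequality, a block has at most $C\Delta$ arrivals with probability at least $1/2$, whatever its initial state. If $\lceil k_{\max}/\Delta\rceil$ blocks obey this bound, the busy period has had at most $C_3n$ arrivals in total, including those before $y$. During that time the state of the real scheduler is at most
\[H=\lfloor2^{f(C_3n)}\rfloor,\qquad\text{where } H\Delta=o(n).\]

The \emph{outcome} of a block consists of its numbers of services of each type and its final state, where all states above $H$ are recorded as $H+1$. For each initial state in $\{1,\ldots,H\}$, select one outcome that occurs, together with the bound on the arrivals, with probability at least
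\[\frac{1}{2(H+1)(\Delta+1)^d}.\]
Consider the event that each of the first $\lceil k_{\max}/\Delta\rceil$ blocks obeys the bound on the arrivals and has the selected outcome. We stop imposing this if the value $H+1$ is reached. The event has probability at least $\exp(-Cn/\log n)$.

This is much larger than $e^{-\varepsilon n}$. So, with positive probability, this event, the bound on the first $k_0$ services, \eqref{eq:buffer}, (c0) and (c1) all hold. Fix such a path.

For $i=0,1$, let $T_i$ be the first $k$ with $X(k)>v_i+2\varepsilon n$ in the real process, and take $\varepsilon\leq\delta/4$. Then $k_0<T_0\leq T_1\leq k_{\max}$. Indeed, either $X(k_{\max})\geq2n$, or the busy period ends earlier with $X\geq(C_1+1)x$ by \eqref{eq:buffer}. Also,
\begin{equation}\label{eq:levels}
v_i+2\varepsilon n<X(T_i)\leq v_i+2\varepsilon n+\ell_{\max}<(C_1+1)x .
\end{equation}

No queue is empty after any of the services $k_0,\ldots,T_1$. If queue $i$ were, then $D_i(T_1)\geq V_i(k_0)$. Since $D(T_1)\geq q$ by (c0), inequality \eqref{eq:buffer} would give $X(T_1)\geq(C_1+1)x$, contrary to \eqref{eq:levels}. The real process therefore equals the free run up to $T_1$, and $T_1-k_0\geq n/(2\ell_{\max})$.

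The selected outcomes define a deterministic map on states. Within $H$ blocks, its orbit either reaches $H+1$ or repeats a state. The first is impossible, because $H\Delta=o(n)$ and the real state is at most $H$. The outcomes are thus eventually periodic, and both the preperiod and the period are at most $H$ blocks.

Let $X_G(k)=\ell_G\cdot(D(k)-q)$, and let $\psi\in[0,1]$ be the ratio between the increments of $X_G$ and $X$ over one period. Uniformly for $k_0\leq k\leq k'\leq T_1$,
\begin{equation}\label{eq:line}
X_G(k')-X_G(k)=\psi\,\big(X(k')-X(k)\big)+o(n).
\end{equation}

\emph{Step 4: the share of $G$.} By (c0) we have $X_G(T_0)\leq X(T_0)$, and by (c1) we have $X_G(T_1)\geq w$. Apply \eqref{eq:line} between $T_0$ and $T_1$, and use \eqref{eq:levels} and \eqref{eq:share}. For $\varepsilon\leq c_1\delta/8$ and large $n$,
\[\psi(v_1-v_0)\geq w-v_0-2\varepsilon n-o(n)\geq\varphi(v_1-v_0)+c_1x/2 .\]
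As $0\leq v_1-v_0\leq C_1x$, it follows that $\psi\geq\varphi+c_1/(2C_1)$.

Finally, apply \eqref{eq:line} between $k_0$ and $T_0$. There $X$ increases by at least $n-\ell_{\max}k_0$, while $X_G$ increases by at most $\ell_G\cdot q+(C_1+1)x$. Hence
\[\ell_G\cdot q/n\geq\psi-C\delta-o(1)\geq\varphi+\frac{c_1}{2C_1}-C\delta-o(1).\]
The constants do not depend on $\delta$, so \eqref{eq:goal} holds when $\delta$ is small.
\end{proof}

Theorems \ref{th:sketch} and \ref{th:memory} together give the threshold announced in the introduction.

\begin{cor}
Assume that no $S_i$ is deterministic and that the $m_i$ are not all equal. A clockless scheduler with decay rate $\gamma$ that uses $f(N)$ bits must have $\limsup_{N\to\infty}f(N)/\log_2N\geq1$. Conversely, a clockless scheduler with $O(\log N)$ bits attains both the decay rate $\gamma$ and the prefactor of $\gamma$-CounterBoost.
\end{cor}

\section{Conclusion}\label{sec:conc}

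When the $m_i$ are not all equal, the tails of $\gamma$-CounterBoost and $\gamma$-Boost can be obtained without storing anything per job. It suffices to know the arrival order exactly near one estimated change point, and with linearly decreasing accuracy away from it. This takes exponentially less memory than FCFS. For clockless schedulers and non-deterministic sizes the order $\log N$ cannot be lowered, and queue lengths alone never give the optimal decay rate.

These results are asymptotic in $t$. We did not optimize the constant $K$ or the window $h$, and we make no claim about the performance of SketchBoost at moderate $t$.

Several questions remain open. Theorem \ref{th:memory} uses that the scheduler cannot measure time, and we do not know whether a clock, or jobs of deterministic size, reduce the memory that is needed. Neither lower bound covers a scheduler that reads the queue lengths for free and has $o(\log N)$ additional bits. Finally, when all $m_i$ are equal the types do not reveal the change point, and a different statistic would be needed to match the tail of FCFS.

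\end{document}
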